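\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Lp}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A squared curse of dimensionality]{Multiclass Lipschitz regularization can suffer a squared curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Finlay, Calder, Abbasi and Oberman proved that minimizers of a Lipschitz regularized training loss converge uniformly on an $m$-dimensional data manifold at the rate $n^{-1/(m+2)^2}$, up to a logarithm. The square in the exponent comes from an interpolation inequality and looks like an artifact. We show that it is not. With three or more classes, the squared loss and Euclidean norms, the best exponent valid on all manifolds is $1/(m(m+2))$. The regularized minimizer attains it, and no estimator of the limit does better. For noiseless $\alpha$-H\"older labels the best exponent is $(1+\alpha)/(m(m+2))$. With two classes the square disappears. The lower bound rests on an example in which the Lipschitz constraints act as a chain of levers, turning a change of size $\delta$ in the labels into a change of size $\delta^{2/(m+2)}$ in the prediction.
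\end{abstract}

\maketitle

\section{Introduction}

This paper determines how fast the limit of Lipschitz regularized learning can be approximated in the uniform norm. Finlay et al.~\cite{FCAO} add the penalty $\lambda\Lp(u)$, with $\lambda>0$ fixed, to the training loss on $n$ points sampled from an $m$-dimensional manifold. They prove that the minimizers $u_n$ converge to the minimizer $u^\lambda$ of the corresponding continuum problem. Their argument has three steps. A discrepancy estimate bounds the error in the functional, strong convexity turns this into an $L^2$ bound, and interpolation turns that into a uniform bound. The first and last steps each cost a factor of about $m$ in the exponent, so the guarantee of uniform accuracy $\eps$ requires about $\eps^{-(m+2)^2}$ samples.

The first factor is the usual curse of dimensionality. The second is suspect, because interpolation is sharp only when a fixed fraction of the whole $L^2$ error gathers in a single spike. For two classes we show that it can indeed be removed: about $\eps^{-2m}$ samples suffice.

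Our main result is that for three classes the spike does occur. We construct a connected manifold on which every algorithm needs $\eps^{-m(m+2)}$ samples, up to logarithms, to approximate $u^\lambda$ uniformly, and we show that this many suffice for $u_n$. Regularity of the labels helps little. A noiseless Lipschitz label function can be recovered uniformly from about $\eps^{-m}$ samples by nearest neighbours, but for its regularization $u^\lambda$ the optimal exponent of $1/\eps$ is $m(m+2)/2$.

Learning with a Lipschitz penalty was studied by von Luxburg and Bousquet \cite{vLB}, and the discrepancy rate $n^{-1/m}$ for Lipschitz functions goes back to Dudley \cite{Dudley}. Finlay et al.\ point out that this rate is available, so the exponent in our first upper bound is implicit in their paper. Our main contribution is the lower bound.

The closest later work concerns real-valued least squares under a Lipschitz constraint. Schmidt-Hieber and Zamolodtchikov \cite{SHZ} obtain pointwise rates in one dimension by perturbing the estimator locally. Peng \cite{Peng} extends this method to all dimensions and finds the sharp uniform rate $n^{-1/(2m)}$ for $m\ge3$, when the regression function lies strictly inside the constraint. Wang \cite{Wang} shows that the worst-case squared $L^2$ risk is $n^{-1/m}$, following work of Kur et al.~\cite{KGGS} on convex regression. These exponents are all of order $1/m$, and these lower bounds concern one estimator in a model where other estimators do better. Our exponent is of order $1/m^2$, and our lower bound applies to every estimator, even without noise.

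The construction borrows several ideas. Placing spheres in orthogonal subspaces, so that all distances between two of them are equal, is due to Lenz; see Erd\H{o}s \cite{Erdos}. Certifying a configuration of cables by an equilibrium stress is standard in rigidity theory \cite{Connelly}, and Sturm \cite{Sturm} uses a chain of degenerate convex constraints to produce poor error bounds. The flattening of a small wave by noise drives the lower bounds in \cite{Peng,Wang}. Priors with matching moments were used by Lepski et al.~\cite{LNS} and Cai and Low \cite{CL}, and for Wasserstein distances by Niles-Weed and Rigollet \cite{NWR}. That truncation arguments for real-valued Lipschitz functions fail for vector-valued maps is familiar from the study of extensions \cite{Kopecka,Ciosmak}.

\section{Variational problems and Lipschitz regularization}
\label{sec:setup}

Let $\M\subset X=[0,1]^d$ be a compact smooth manifold without boundary, of dimension $m\geq3$. Let $\rho$ be a probability measure on $\M$ whose density is bounded above and away from zero. The label space $Y\subset\R^D$ is compact and convex. In classification it is the probability simplex, so $\dim Y=1$ for two classes and $\dim Y\ge2$ for three or more. Inputs and outputs carry the Euclidean norm. We write $\|\cdot\|_2$ for the norm of $L^2(\rho)$ and $\|\cdot\|_\infty$ for the supremum over $\M$.

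The data are $(x_i,y(x_i))$, $1\le i\le n$, where the $x_i$ are independent with law $\rho$ and have empirical measure $\rho_n$. Let $\Y_0$ be the set of all measurable $y:\M\to Y$. For $0<\alpha\le1$, let $\Y_\alpha$ consist of those satisfying $|y(x)-y(x')|\le|x-x'|^\alpha$. We denote by $u_n$ and $u^\lambda$ any minimizers, over maps $X\to Y$, of
\[
J_n[v]=\frac12\int|v-y|^2\,d\rho_n+\lambda\Lp(v)
\qquad\text{and}\qquad
J[v]=\frac12\int|v-y|^2\,d\rho+\lambda\Lp(v).
\]
By strict convexity of the loss, $u^\lambda$ is unique on $\M$. The loss is Lipschitz and strongly convex on $Y\times Y$, as \cite{FCAO} requires, and Theorem 4.8 and Corollary 4.9 of that paper state that with high probability
\begin{equation}\label{eq:old}
\|u_n-u^\lambda\|_2^2+\|u_n-u^\lambda\|_\infty^{m+2}\le C\Big(\frac{\log n}{n}\Big)^{\frac1{m+2}}.
\end{equation}
Those statements place no condition on $y$, while their proofs treat it as Lipschitz. We cover both cases.

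We use two standard facts. Kirszbraun's theorem \cite{Kirszbraun} says that a Lipschitz map from a subset of $\R^d$ to $\R^D$ extends to $\R^d$ with the same Lipschitz constant. Composing with the projection onto a closed convex set that contains the labels increases neither term of $J$ or $J_n$. Hence $u_n$ and $u^\lambda$ remain minimizers among $\R^D$-valued maps, and $u^\lambda|_\M$ minimizes $J$ among maps from $\M$ into any affine subspace containing the labels.

The second fact is interpolation \cite[Theorem A.1]{FCAO}. If $\Lp(w)\le C$, then $|w|\geq\|w\|_\infty/2$ on a ball of radius $c\|w\|_\infty$, and so
\begin{equation}\label{eq:interp}
\|w\|_\infty^2\min\{1,\|w\|_\infty\}^m\le C\|w\|_2^2 .
\end{equation}
Here and below $C$ and $c$ are positive constants, independent of $n$ and $y$, whose values may change.

\section{Lipschitz regularization and uniform convergence}

\subsection{The optimal exponents}

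An \emph{estimator} $\hat u$ is any measurable, possibly randomized, function of the data. It may use $\M$, $\rho$, $\lambda$ and $\alpha$.

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $\dim Y\geq2$ and $0\le\alpha<1$. There are a dimension $d$, a connected compact smooth $m$-dimensional manifold $\M\subset[0,1]^d$ and $\lambda_0>0$ with the following property. If $\rho$ is uniform on $\M$, $0<\lambda\le\lambda_0$ and $n$ is large, then every estimator satisfies
\begin{align}
\sup_{y\in\Y_\alpha}\P\Big(\|\hat u-u^\lambda\|_\infty\ge c(\log n)^{-15}\,n^{-\frac{1+\alpha}{m(m+2)}}\Big)&\ge\frac13,\label{eq:lowinf}\\
\sup_{y\in\Y_\alpha}\P\Big(\|\hat u-u^\lambda\|_2\ge c(\log n)^{-15}\,n^{-\frac{1+\alpha}{2m}}\Big)&\ge\frac13.\label{eq:low2}
\end{align}
For $\alpha=1$ and any $\eta>0$, the same holds with $n^{-\eta}$ in place of $(\log n)^{-15}$, on a manifold depending on $\eta$.
\end{theorem}

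The next theorem shows that these exponents are exact, and that \eqref{eq:lowinf} needs the hypothesis $\dim Y\ge 2$.

\begin{theorem}\label{thm:upper}
Let $\M$, $\rho$ and $Y$ be as in Section \ref{sec:setup}, let $\lambda>0$, and put $\eps_n=(\log n/n)^{1/m}$. For large $n$, each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] If $y\in\Y_0$, then $\|u_n-u^\lambda\|_2^2+\|u_n-u^\lambda\|_\infty^{m+2}\le C\eps_n$.
\item[(ii)] If $y\in\Y_\alpha$ with $0<\alpha\le1$, then the estimator defined by \eqref{eq:debiased} below, which uses $\rho$, satisfies $\|\hat u-u^\lambda\|_2^2+\|\hat u-u^\lambda\|_\infty^{m+2}\le C\eps_n^{1+\alpha}$.
\item[(iii)] If $y\in\Y_0$ and $\dim Y=1$, then $\|u_n-u^\lambda\|_\infty\le C\sqrt{\eps_n}\,\log n$.
\end{enumerate}
\end{theorem}

Thus, for general labels, the exponent $1/(m+2)$ in \eqref{eq:old} can be raised to $1/m$ and no further, for either term on the left. The example also gives the exact sensitivity of $u^\lambda=u^\lambda[y]$ to a perturbation of the labels.

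\begin{corollary}\label{cor:stability}
For all $y,y'\in\Y_0$ we have $\|u^\lambda[y]-u^\lambda[y']\|_\infty\le C\|y-y'\|_\infty^{2/(m+2)}$. In the setting of Theorem \ref{thm:lower} with $\alpha=0$, there are distinct, arbitrarily close $y,y'$ with $\|u^\lambda[y]-u^\lambda[y']\|_\infty\ge c\|y-y'\|_\infty^{2/(m+2)}$.
\end{corollary}

\begin{remark}
Suppose that $Y$ is a simplex and that the observed label at $x_i$ is a vertex drawn with probabilities $y(x_i)$. This changes the expected loss by a constant, and such labels can be simulated from $y(x_i)$. Hence Theorem \ref{thm:lower} also applies to ordinary class labels.
\end{remark}

\begin{remark}
The manifold in Theorem \ref{thm:lower} is built for the purpose. It does not depend on $n$, but the worst labels do, as is usual in minimax bounds. We do not determine the exponent on a flat cube. For Lipschitz labels we determine the exponent of the best estimator, while that of $u_n$ itself is only located between $1/(m(m+2))$ and $2/(m(m+2))$.
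\end{remark}

\subsection{Vector-valued outputs lead to amplification}\label{sec:lever}

In this subsection the outputs lie in $\R^2$, the regularization parameter is a number $\Lambda\ge2$, and $\M$ need not lie in the unit cube. We rescale at the end of \S\ref{sec:hidden}.

\textbf{The manifold.}
Fix an integer $N\ge m$. Consider the graph with vertex set
\[V=\{B_0,\dots,B_N,\ A_1,\dots,A_N,\ G_0,G_1\}\]
and edges $B_{j-1}B_j$ and $A_jB_j$ for $1\le j\le N$, together with $G_0G_1$. Let $\gamma=1/(4|V|)$. The matrix with entries $1/4$ on the diagonal, $0$ at adjacent pairs and $-\gamma/2$ elsewhere is diagonally dominant, so it is the Gram matrix of some vectors $\pi_i\in\R^V$. Let $\mathbb T\subset\R^{2m}$ be the product of $m$ circles of radius $1/(2\sqrt m)$. This is a flat torus lying on the sphere of radius $1/2$. In $\R^V\times(\R^{2m})^V\times\R$, let $T_i$ be the translate by $\pi_i$ of the copy of $\mathbb T$ in the $i$th factor $\R^{2m}$. For $x\in T_i$ and $x'\in T_{i'}$ with $i\ne i'$, orthogonality gives
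\begin{equation}\label{eq:lenz}
|x-x'|^2=\begin{cases}1&\text{if $i$ and $i'$ are adjacent,}\\ 1+\gamma&\text{otherwise.}\end{cases}
\end{equation}

Choose $o_i\in T_i$ and put $U_i=T_i\cap B(o_i,0.9)$. The antipode of $o_i$ in $T_i$ is at distance at least $1$ from every $o_{i'}$. Form a connected sum of the tori, using thin tubes that start near these antipodes, rise along the last coordinate axis, and are joined above height $1$. This gives a connected compact smooth manifold $\M$ with $\M\cap B(o_i,0.9)=U_i$ for every $i$. Let $\rho$ be uniform on $\M$.

Fix a small cube $Q_0=[0,l]^m$, $l\le1$, in flat coordinates $z$ on $T_{B_0}$, with $Q_0\subset B(o_{B_0},0.1)$. The derivatives $\partial_1$ and $\nabla$ refer to these coordinates. The geodesic distance on the torus lies between $|x-x'|$ and $(1+C|x-x'|^2)|x-x'|$.

\textbf{The equilibrium.}
Let $\kappa\in(0,1/5]$ be a constant, chosen below, and let $\delta>0$ be sufficiently small depending on $\kappa$. Until $\kappa$ is fixed, $C$ and $c$ depend only on $\M$. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform in $\Lambda$. Set
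\[
q=(\delta/\kappa)^{\frac{m}{N(m+2)}},\qquad a_j=\delta q^{-j},\qquad R_j=\kappa q^{2j/m},\qquad H=a_N=R_N .
\]
For $0\le j\le N$ we then have
\begin{equation}\label{eq:scales}
a_j\le H\le R_j,\qquad a_j^2R_j^m=H^{m+2}=\kappa^m\delta^2,\qquad H\le q^2 .
\end{equation}

Let $b_j=3^{-1/2}(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ and $e_j=b_j-b_{j+1}$. The $b_j$ run around an equilateral triangle of side $1$, and
\[e_j\cdot b_j=\tfrac12,\qquad e_{j-1}\cdot b_j=e_{j-1}\cdot e_j=-\tfrac12 .\]
Define unit vectors $g_j=e_{j-1}+o(1)$ by
\begin{equation}\label{eq:lever}
e_{j-1}=q\,e_j+p\,g_j,\qquad p=\sqrt{1+q+q^2}.
\end{equation}
Give the vertices of the graph the positions
\[P_{B_j}=b_j,\qquad P_{A_j}=b_j+g_j,\qquad P_{G_0}=b_0,\qquad P_{G_1}=b_1 .\]
Adjacent vertices have positions at distance exactly $1$, so every edge is a taut cable. One may think of $B_j$ as a pendulum hanging from $A_j$. The cable from $B_{j-1}$ is almost parallel to its string, so a pull of length $a_{j-1}$ swings it sideways by about $a_j$, and it then pulls on $B_{j+1}$. The edge $G_0G_1$ holds the Lipschitz constant near $1$.

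Put $r_i=R_j$ if $i=B_j$ with $j\ge1$, and $r_i=1/5$ for the other vertices. Let
\[
\theta_i(x)=\min\{1,\tfrac32(|x-o_i|-r_i)_+\},\qquad
u^*=\begin{cases}(1-\theta_i)P_i&\text{on }U_i,\\0&\text{on }\M\setminus\bigcup_iU_i.\end{cases}
\]
Thus $u^*=P_i$ on $\M\cap B(o_i,r_i)$, and in particular $u^*$ is constant on $Q_0$. The proof of Lemma \ref{lem:flex} will show that $\Lp(u^*)=1$. Let $\mu_i$ be the multiple of $(r_i-|x-o_i|)_+$ with $\int\mu_i\,d\rho=1$. Then $\mu_i\le Cr_i^{-m}$ and $\Lp(\mu_i)\le Cr_i^{-m-1}$. Define tensions $\tau_j=\delta q^{j-1}$ for $1\le j\le N$ and $\tau_0=\Lambda-\sum_{j\ge1}\tau_j\ge1$, and labels
\begin{equation}\label{eq:ystar}
y^*=u^*+\tau_0(\mu_{G_0}-\mu_{G_1})e_0+\sum_{j=1}^N\tau_j(\mu_{A_j}-\mu_{B_j})g_j .
\end{equation}

For a Lipschitz map $v:\M\to\R^2$, write $w=v-u^*$, $\Delta=\Lp(v)-1$ and $\bar w_i=\int w\mu_i\,d\rho$. Define
\[
s_0=\Delta-e_0\cdot(\bar w_{G_0}-\bar w_{G_1}),\qquad s_j=\Delta-g_j\cdot(\bar w_{A_j}-\bar w_{B_j})\quad(1\le j\le N).
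\]
By \eqref{eq:lenz}, $g_j\cdot(v(x)-v(x'))\le\Lp(v)$ for all $x\in U_{A_j}$ and $x'\in U_{B_j}$. Averaging gives $s_j\ge0$, and likewise $s_0\geq0$. Put
\[
E[v]=\frac12\int_{\M\setminus Q_0}|w|^2\,d\rho+\sum_{j=0}^N\tau_js_j .
\]
We will use labels $y^*+fe_0$, where $f$ is real-valued and supported in $Q_0$. Expanding the square and using $\sum_{j\ge0}\tau_j=\Lambda$ gives, for these labels,
\begin{equation}\label{eq:identity}
J[v]-J[u^*]=E[v]+\int_{Q_0}\Big(\frac12|w|^2-f\,e_0\cdot w\Big)d\rho .
\end{equation}

The first lemma shows that a displacement of size $\delta$ on $Q_0$ can be made at little cost. The second shows that every cheap way of making it produces a spike.

\begin{lemma}\label{lem:flex}
Let $0<t\le1$, and let $\psi:U_{B_0}\to[-t\delta,t\delta]$ be $1$-Lipschitz and vanish outside $Q_0$. There is a map $v$ with $\Lp(v)=1$, $w=\psi e_0$ on $Q_0$, and $E[v]\le Ct^2\kappa^m\delta^2$.
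\end{lemma}

\begin{proof}
For $1\le j\le N$, let $d_j^0$ be the vector orthogonal to $g_j$ with $e_j\cdot d_j^0=ta_j$. Its length is $(2/\sqrt3+o(1))ta_j$, and $e_{j-1}\cdot d^0_j=ta_{j-1}$ by \eqref{eq:lever}. Put $d_j=d_j^0-10(ta_j)^2b_j$, and let $d_0$ be any multiple of $e_0$ with $|d_0|\le t\delta$. Then $|d_j|\le2ta_j$, $|d_{j-1}|\le ta_j$, and
\[
e_{j-1}\cdot d_{j-1}\le ta_{j-1},\qquad e_{j-1}\cdot d_j=ta_{j-1}+5(ta_j)^2,\qquad 4(ta_j)^2\le g_j\cdot d_j\le6(ta_j)^2 .
\]
It follows that
\[
|e_{j-1}+d_{j-1}-d_j|^2\le1-10(ta_j)^2+9(ta_j)^2,\qquad |g_j-d_j|^2\le1-8(ta_j)^2+4(ta_j)^2 .
\]
So when each $P_{B_j}$ is moved by $d_j$, adjacent vertices stay within distance $1$. All the new positions are within $o(1)$ of $\{b_0,b_1,b_2\}$ and have norm at most $0.6$.

Define $v=u^*+\psi e_0$ on $U_{B_0}$. For $j\ge1$ define
\[v=u^*+\chi_jd_j\ \text{ on }U_{B_j},\qquad \chi_j=\Big(1-\frac{\theta_{B_j}}{100a_j}\Big)_+ ,\]
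and let $v=u^*$ elsewhere. On $U_{B_j}$, with $\theta=\theta_{B_j}$,
\[
v=(1-\theta)(b_j+d_j)+(\chi_j-1+\theta)d_j,\qquad|\chi_j-1+\theta|\,|d_j|\le\frac{\theta}{100a_j}\,2a_j=\frac\theta{50}.
\]
Hence, for every $i$, each value of $v$ on $U_i$ is a convex combination of a new position of $i$ and a vector of norm at most $1/50$. Values on $U_i$ and $U_{i'}$ therefore differ by at most $1$ if $i$ and $i'$ are adjacent, and by at most $1+o(1)$ otherwise. By \eqref{eq:lenz}, $|v(x)-v(x')|\le|x-x'|$ for such pairs.

Now let $x\in U_i$, and let $x'$ lie in $U_i$ or outside all the $U_{i'}$. Apart from the term $\psi e_0$, the values at $x$ and $x'$ are given by one function of the distance to $o_i$, which vanishes beyond $0.9$ and has Lipschitz constant at most $\frac32(0.6+0.02)=0.93$. The term $\psi e_0$ matters only if one of the two points is in $Q_0$. If the other is in $B(o_{B_0},0.2)$, only this term varies, and it is $1$-Lipschitz. Otherwise $|x-x'|\ge0.1$, and $0.93|x-x'|+\delta\le|x-x'|$. Thus $\Lp(v)\le1$, with equality because of the edge $G_0G_1$. The same argument with no displacements gives $\Lp(u^*)=1$.

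Finally, $\chi_j$ is supported in a ball of radius $CR_j$, so by \eqref{eq:scales} it contributes at most $Ct^2a_j^2R_j^m=Ct^2\kappa^m\delta^2$ to the integral in $E[v]$. Also $s_0=0$, and
\[\tau_js_j=\tau_j\,g_j\cdot d_j\le6t^2\delta^2a_j/q\le6t^2\delta^2q\le t^2\kappa^m\delta^2 .\qedhere\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Every Lipschitz map $v$ satisfies, with $E=E[v]$,
\[
|\Delta|\le E+C\sqrt E,\qquad \sup_{Q_0}e_0\cdot w\le\frac{\delta}{H}\|w\|_\infty+C\Big(\frac E\delta+\sqrt E\Big).
\]
\end{lemma}

\begin{proof}
If $i$ is one of $A_j$, $G_0$, $G_1$, then $\mu_i\le C$, so $|\bar w_i|\le C\sqrt E$. Since $0\le s_0\le E$, this gives the first bound. Let $t_0=\sup_{Q_0}e_0\cdot w$, and $t_j=e_j\cdot\bar w_{B_j}$ for $j\geq1$. Averaging the Lipschitz inequality across the edge $B_{j-1}B_j$ gives $t_{j-1}\le e_{j-1}\cdot\bar w_{B_j}+\Delta$. By \eqref{eq:lever} and the definition of $s_j$,
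\[
t_{j-1}\le qt_j+p\,(s_j-\Delta+g_j\cdot\bar w_{A_j})+\Delta\le qt_j+2s_j+C(E+\sqrt E).
\]
Iterating yields $t_0\le q^Nt_N+2\sum_{j\ge1}q^{j-1}s_j+C(E+\sqrt E)$. Here $q^N=\delta/H$ and $t_N\le\|w\|_\infty$, and the sum is at most $E/\delta$.
\end{proof}

\textbf{The input.}
Fix a smooth $\chi_0\not\equiv0$ with values in $[0,1]$ and support in the interior of $Q_0$. Put
\[S=c_1\delta^2\chi_0(z)\sin(z_1/\delta),\qquad f_0=-\partial_1S .\]
We take $c_1>0$ so small that $|S|\le\delta^2$, $|f_0|\le\delta$ and $\Lp(f_0)\le1$. Note that $f_0\ge c\delta$ on a set of measure at least $c$. For $f$ supported in $Q_0$ with mean zero, let
\[
\|f\|_*=\sup\Big\{\int_{Q_0}f\varphi\,d\rho\ :\ \varphi\text{ is Lipschitz on $Q_0$ and }|\nabla\varphi|\le1\Big\}.
\]
Since $u^*$ is constant on $Q_0$, we have $|\int f\,e_0\cdot w\,d\rho|\le(1+\Delta)\|f\|_*$.

\begin{proposition}\label{prop:switch}
There are $\kappa,c_0>0$ such that the minimizer $v=u^*+w$ for the labels $y^*+fe_0$ has the following properties as $\delta\to0$.
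\begin{enumerate}
\item[(a)] If $\|f-f_0\|_*=o(\delta^2)$, then $\|w\|_2\ge c_0\delta$ and $\|w\|_\infty\ge c_0H$.
\item[(b)] Suppose that $\|f\|_*=o(\delta)$, and that some $1$-Lipschitz $\psi$ on $U_{B_0}$, vanishing outside $Q_0$, satisfies $\sup|\psi|=o(\delta)$ and $\int f\psi\,d\rho\ge\|f\|_*-o(\delta^2)$. Then $\|w\|_2=o(\delta)$ and $\|w\|_\infty=o(H)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mathcal E=E[v]+\frac12\int_{Q_0}|w-f_0e_0|^2d\rho$. By \eqref{eq:identity},
\[J[v]-J[u^*]+\tfrac12\|f_0\|_2^2=\mathcal E-\int(f-f_0)\,e_0\cdot w\,d\rho .\]
Comparing $v$ with the map given by Lemma \ref{lem:flex} for $\psi=f_0$ and $t=1$, we obtain
\[\mathcal E\le C\kappa^m\delta^2+(2+|\Delta|)\|f-f_0\|_* .\]
Lemma \ref{lem:rigid} gives $|\Delta|\le C(1+\mathcal E)$, and hence $\mathcal E\le C\kappa^m\delta^2$. The average of $e_0\cdot w$ over the set where $f_0\ge c\delta$ is therefore at least $(c-C\kappa^{m/2})\delta$. By Lemma \ref{lem:rigid} again, $\|w\|_\infty\ge(c-C\kappa^{m/2})H$. Both claims follow on fixing $\kappa$ small enough.

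(b) Let $\mathcal D=E[v]+\frac12\int_{Q_0}|w|^2d\rho$. Compare $v$ with the map given by Lemma \ref{lem:flex} for $\psi$, where now $t=o(1)$. By \eqref{eq:identity},
\[
\mathcal D-(1+\Delta)\|f\|_*\le J[v]-J[u^*]\le o(\delta^2)-\int f\psi\,d\rho\le o(\delta^2)-\|f\|_* .
\]
Lemma \ref{lem:rigid} gives $\mathcal D\le o(\delta^2)+o(\delta)(\mathcal D+C\sqrt{\mathcal D})$, so $\mathcal D=o(\delta^2)$. Thus $\|w\|_2=o(\delta)$ and $\Lp(w)\le2+\Delta\le3$. Now \eqref{eq:interp} and \eqref{eq:scales} give $\|w\|_\infty=o(H)$.
\end{proof}

\subsection{Hidden oscillations lead to the lower bound}\label{sec:hidden}

We now produce the two cases of Proposition \ref{prop:switch} by random labels that a sample cannot tell apart. We add a fine oscillation to the wave $f_0$. In case (a) it averages out. In case (b) the minimizer spends its whole slope on following the oscillation and has none left for the wave. The amplitudes come from the next lemma, proved in Appendix \ref{app:moments}.

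\begin{lemma}\label{lem:moments}
For each integer $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2k$, such that $\int|\beta|\,d\nu_0(\beta)\le Ck^{-3}\log k$, while $|\beta|\ge k^{-2}$ on the support of $\nu_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the random labels.} Put
\[k=\lceil\log n\rceil,\qquad K=k^{10},\qquad h=l/\lceil n^{1/m}\rceil,\qquad\delta=h^{(1+\alpha)/2}\ge h .\]
Divide $Q_0$ into cubes $Q$ of side $h$. There are at most $2^mn$ of them, and $\rho(Q)\le1/n$. On each cube we use rescaled coordinates $\xi\in[0,1]^m$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $[\frac1k,1-\frac1k]^m$ and equal to $1$ on $[\frac2k,1-\frac2k]^m$, whose derivatives of order $j\le2$ are $O(k^j)$. Fix $\omega\in C_c^\infty(0,1)$ with integral $1$.

Under hypothesis $\iota\in\{0,1\}$, draw independent amplitudes $\beta_Q\sim\nu_\iota$. Given these, draw independent signs $\zeta_{Q,r}\in\{\pm1\}$, $0\le r<K$, with mean $\beta_Q$. Let
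\[
\Gamma(\xi)=k^{5/2}\delta^2\chi(\xi)\sin(2\pi k\xi_1),\qquad \vartheta_Q(t)=\sum_r\zeta_{Q,r}\,\omega(Kt-r).
\]
On $Q$ define $\sigma=\Gamma(\xi)\vartheta_Q(\xi_2)$ and $\bar\sigma=\Gamma(\xi)\beta_Q$, and put
\[f=f_0-\partial_1\sigma,\qquad\bar f=f_0-\partial_1\bar\sigma .\]
The labels are $y^*+fe_0$. The function $\bar f$ is used only in the analysis.

\emph{Step 2: averaging the signs.} Let $\Theta_Q(t)=\int_0^t(\vartheta_Q-\beta_Q)$. Given $\beta_Q$, this is $K^{-1}$ times a sum of at most $K$ independent, bounded, centred variables, plus $O(1/K)$. Hence $\E|\Theta_Q(t)|\le Ck^{-5}$. Let $|\nabla\varphi|\le1$, and let $\varphi_Q$ be the value of $\varphi$ at the centre of $Q$. Since $\int\partial_{\xi_1}\Gamma\,d\xi_1=0$,
\[
\int_Q(\bar f-f)\varphi\,d\rho=\frac{\rho(Q)}h\int_{[0,1]^m}\partial_{\xi_1}\Gamma(\xi)\,\Theta_Q'(\xi_2)\,(\varphi-\varphi_Q)\,d\xi .
\]
Integrate by parts in $\xi_2$, and use $|\varphi-\varphi_Q|+|\partial_{\xi_2}\varphi|\le Ch$ and $\|\Gamma\|_{C^2}\le Ck^{9/2}\delta^2$. The right side is then at most $C\rho(Q)k^{9/2}\delta^2\int_0^1|\Theta_Q|$, whatever $\varphi$ is. So $\E\|f-\bar f\|_*\le Ck^{-1/2}\delta^2$, and under either hypothesis
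\begin{equation}\label{eq:average}
\|f-\bar f\|_*\le k^{-1/4}\delta^2\quad\text{with probability }1-o(1).
\end{equation}

\emph{Step 3: the two cases.} Under hypothesis $0$,
\[\E\|\bar f-f_0\|_*\le\E\int|\bar\sigma|\,d\rho\le Ck^{-1/2}(\log k)\,\delta^2 .\]
By Markov's inequality and \eqref{eq:average}, $\|f-f_0\|_*\le2k^{-1/4}\delta^2$ with probability $1-o(1)$. On this event case (a) of Proposition \ref{prop:switch} applies.

Under hypothesis $1$, define $\psi_0=0$ outside $Q_0$, and on each cube $Q$ let
\[
\psi_0=h\sign(\beta_Q)\min\big\{\dist(\xi_1,k^{-1}\mathbb Z),\ \dist(\xi,\partial[0,1]^m)\big\}.
\]
This function is continuous, with $|\nabla\psi_0|\le1$ and $|\psi_0|\le h/(2k)=o(\delta)$. On the support of $\chi$ the minimum equals its first entry, so $\bar\sigma\,\partial_1\psi_0=|\bar\sigma|$ almost everywhere. Let $F=S+\bar\sigma$, so that $\bar f=-\partial_1F$ and
\[\|\bar f\|_*\le\int|F|\,d\rho\le2k^{5/2}\delta^2=o(\delta).\]
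Where $|\bar\sigma|\ge\delta^2$ we have $F\partial_1\psi_0=|F|$, and elsewhere $F\partial_1\psi_0\ge|F|-2\delta^2$. Since $|\bar\sigma|\ge k^{1/2}\delta^2\chi\,|\sin(2\pi k\xi_1)|$, the latter part of $Q_0$ has measure $O(k^{-1/2})$. Therefore
\[\int\bar f\psi_0\,d\rho=\int F\,\partial_1\psi_0\,d\rho\ge\|\bar f\|_*-Ck^{-1/2}\delta^2 .\]
The function $\psi=(1-Ch^2)\psi_0$ is $1$-Lipschitz for the ambient distance. For points at distance at least $h$ this follows from the bound on $|\psi_0|$, and for closer points from the comparison with geodesic distance. Replacing $\psi_0$ by $\psi$ changes the last integral by $o(\delta^2)$. So case (b) applies to $f$ on the event \eqref{eq:average}.

\emph{Step 4: the sample does not distinguish the hypotheses.} The probability that some cube contains more than $2k$ sample points is at most $2^mn/(2k+1)!=o(1)$. Condition on sample points for which this does not happen. The label at a point of $Q$ is determined by the point and one sign $\zeta_{Q,r}$, and the labels outside $Q_0$ are deterministic. The probability of a given pattern on at most $2k$ signs from one cube is the $\nu_\iota$-integral of a polynomial of degree at most $2k$, so it does not depend on $\iota$. Different cubes are independent. Hence the two laws of the data are at total variation distance $o(1)$.

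\emph{Step 5: rescaling.} Identify $\R^2$ isometrically with a plane in $\R^D$, in such a way that $Y$ contains a disc about the origin. Put
\[L=k^{-15}\min\{1,qH^{\alpha-1}\},\qquad\Lambda=\lambda/L,\qquad y=L(y^*+fe_0).\]
Then $\Lambda\ge2$ for large $n$. By homogeneity $u^\lambda[y]=Lv$, where $v$ is the minimizer in Proposition \ref{prop:switch}.

We check that $y$ is admissible. The $\alpha$-H\"older seminorm of a function $g$ is at most $(2\|g\|_\infty)^{1-\alpha}\Lp(g)^\alpha$. We have $|\partial_1\sigma|\le Ck^{7/2}h^\alpha$ and $\Lp(\partial_1\sigma)\le Ck^{7/2}Kh^{\alpha-1}$, so $\|f\|_{C^{0,\alpha}}\le Ck^{14}$. In \eqref{eq:ystar},
\begin{equation}\label{eq:loads}
\|\tau_j\mu_{B_j}\|_{C^{0,\alpha}}\le C\tau_jR_j^{-m-\alpha}\le\frac{Ca_j}{qR_j^{\alpha}}\le \frac{CH^{1-\alpha}}q .
\end{equation}
The term containing $\tau_0$ has norm at most $C\Lambda$, and the other terms are bounded. Thus $\|y\|_{C^{0,\alpha}}\le C\lambda+o(1)$. A fixed similarity moves $\M$ into $[0,1]^d$, and changes the regularization parameter and the H\"older seminorm by constant factors only. So if $\lambda\le\lambda_0$ and $n$ is large, every realization of $y$ belongs to $\Y_\alpha$.

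\emph{Step 6: conclusion.} Let $\mathcal A$ be the event $\|\hat u-Lu^*\|_\infty\ge\frac23c_0LH$. By Step 3, outside events of probability $o(1)$, we have $\|\hat u-u^\lambda\|_\infty\ge\frac13c_0LH$ on $\mathcal A^c$ under hypothesis $0$, and on $\mathcal A$ under hypothesis $1$. By Step 4, $\P_0(\mathcal A^c)+\P_1(\mathcal A)\ge1-o(1)$. Hence for some realization of $y$ the uniform error is at least $\frac13c_0LH$ with probability at least $1/3$. The same argument in $L^2$ gives the lower bound $\frac13c_0L\delta$.

Now $\delta\asymp n^{-(1+\alpha)/(2m)}$, $H\asymp\delta^{2/(m+2)}$ and $q\ge H^{m/(2N)}$. If $\alpha<1$, take $N\ge m/(1-\alpha)$, so that $L=k^{-15}$. If $\alpha=1$, take $N$ so large that $L=k^{-15}q\ge n^{-\eta}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stability}]
The map $y\mapsto u^\lambda[y]$ is the proximal map of a convex functional on $L^2(\rho)$, so it is $1$-Lipschitz in $L^2$. Comparison with a constant gives $\Lp(u^\lambda)\le C/\lambda$, and the upper bound follows from \eqref{eq:interp}. For the lower bound take $\Lambda=2$, $L=\lambda/2$, $y=Ly^*$ and $y'=L(y^*+f_0e_0)$, and rescale $\M$ as in Step 5. By \eqref{eq:loads} and \eqref{eq:scales} these labels are bounded by $C\lambda$, so they take values in $Y$ if $\lambda_0$ is small. They differ by at most $L\delta$. By \eqref{eq:identity}, $u^\lambda[y]=Lu^*$, while Proposition \ref{prop:switch}(a) gives $\|u^\lambda[y']-Lu^*\|_\infty\ge c_0LH\geq c\delta^{2/(m+2)}$.
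\end{proof}

\subsection{The exponents are attained}

The upper bounds use a version of the discrepancy estimate \cite[Lemma 4.10]{FCAO} that allows a rough weight and takes account of the support of the test function. It is proved in Appendix \ref{app:disc}. We write $\eps=\eps_n$.

\begin{lemma}\label{lem:disc}
Let $r:\M\to[-1,1]$ be measurable. For large $n$, with probability at least $1-n^{-2}$, every $1$-Lipschitz $\varphi:\M\to[0,1]$ satisfies
\[
\Big|\int r\varphi\,d(\rho_n-\rho)\Big|\le C\eps\,\rho\big(\{x:\dist(x,\{\varphi>0\})\le C\eps\}\big).
\]
\end{lemma}

By scaling and taking positive and negative parts, the left side is at most $C\eps$ for all $\varphi$ with $\|\varphi\|_\infty+\Lp(\varphi)\le C$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $u=u^\lambda$. Comparison with a constant shows that all the minimizers below have Lipschitz constant at most $C$.

(i) Let $v=u_n$ and $w=v-u$. We work on the event where Lemma \ref{lem:disc} holds for $r=1$ and for a fixed multiple of each coordinate of $y$. Optimality of $u$ and $v$ along the segment joining them gives
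\begin{equation}\label{eq:first}
\int(y-u)\cdot w\,d\rho\le\lambda\big(\Lp(v)-\Lp(u)\big)\le\int(y-v)\cdot w\,d\rho_n .
\end{equation}
Hence $\|w\|_2^2\le\int(y\cdot w-v\cdot w)\,d(\rho_n-\rho)\le C\eps$, and \eqref{eq:interp} gives the uniform bound.

(ii) Let $\hat y$ be the nearest neighbour interpolant of the first half of the sample. By a union bound over a cover by balls, these points are $C\eps$-dense in $\M$ with probability at least $1-n^{-2}$. In that case $\|y-\hat y\|_\infty\le C\eps^\alpha$. Let $\rho_n'$ be the empirical measure of the second half, and let $\hat u$ minimize
\begin{equation}\label{eq:debiased}
\frac12\int|v-\hat y|^2\,d\rho-\int(y-\hat y)\cdot v\,d\rho_n'+\lambda\Lp(v)
\end{equation}
over $v:X\to Y$. Up to a constant, this functional is $J[v]-\int(y-\hat y)\cdot v\,d(\rho_n'-\rho)$. Strong convexity and Lemma \ref{lem:disc}, applied conditionally on the first half, give
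\[
\tfrac12\|\hat u-u\|_2^2\le J[\hat u]-J[u]\le\int(y-\hat y)\cdot(\hat u-u)\,d(\rho_n'-\rho)\le C\eps^{1+\alpha}.
\]
Again \eqref{eq:interp} gives the uniform bound.

(iii) Identify $Y$ with an interval $[0,b]$, and keep the notation and the event of (i). Let $L=\Lp(u)$ and $L'=\Lp(v)$. Both outer terms of \eqref{eq:first} are $O(\sqrt\eps)$, so $|L-L'|\le C\sqrt\eps$. If $L$ or $L'$ is zero, then $\|w\|_\infty\le\|w\|_2+C\Lp(w)\le C\sqrt\eps$. Otherwise fix $x_0\in\M$ and put $\tilde u=u(x_0)+(L'/L)(u-u(x_0))$. Then $\Lp(\tilde u)=L'$ and $|\tilde u-u|\le C\sqrt\eps$.

We now truncate, in the spirit of \cite{SHZ,Peng}. For $t>0$ let $\varphi=(v-\tilde u-t)_+$ and $a(t)=\rho(\{v-\tilde u>t\})$. The functions $v-\varphi=\min\{v,\tilde u+t\}$ and $\tilde u+\varphi=\max\{\tilde u,v-t\}$ are $L'$-Lipschitz, and so $u+(L/L')\varphi$ is $L$-Lipschitz. Optimality gives $\int(y-u)\varphi\,d\rho\le0\le\int(y-v)\varphi\,d\rho_n$. Applying Lemma \ref{lem:disc} to $\varphi$ and $v\varphi$, we find
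\[
\int w\varphi\,d\rho\le\int(y-v)\varphi\,d(\rho_n-\rho)\le C\eps\,a(t-C\eps).
\]
If $t\ge C_1\sqrt\eps$ with $C_1$ large, the left side is at least $\frac t2\sqrt\eps\,a(t+\sqrt\eps)$, and it follows that $a(t+\sqrt\eps)\le\frac12a(t-\sqrt\eps)$. Iterating gives $a(T)\le1/n$ for $T=C\sqrt\eps\log n$. A set of measure $1/n$ contains no ball of $\M$ of radius $\eps$, so $v-\tilde u\le T+C\eps$ on $\M$. The lower bound is symmetric.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

Let $W(x)=x\prod_{i=1}^k(x^2-i^2)$, and take $x=1/k$. For every polynomial $P$ of degree at most $2k$, Lagrange interpolation at the integers $-k,\dots,k$ gives
\[
\frac{P(x)+P(-x)}2=\sum_{j=-k}^k\ell_jP(j),\qquad \ell_j=\frac{xW(x)}{W'(j)(x^2-j^2)} .
\]
Here $\ell_0=\prod_i(1-x^2/i^2)>0$. Since $|W(x)|\le x\,(k!)^2$ and $|W'(j)|=(k+j)!\,(k-j)!\ge(k!)^2$, we have $|\ell_j|\le2/(kj)^2$ for $j\ne0$. Move the negative terms to the left side and rescale the line by $1/k$. Writing $[\beta]$ for the unit mass at $\beta$, we obtain two measures
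\[
\sum_j(\ell_j)_+\,[j/k]\qquad\text{and}\qquad\tfrac12[k^{-2}]+\tfrac12[-k^{-2}]+\sum_{j\ne0}(-\ell_j)_+\,[j/k]
\]
with equal moments up to order $2k$. Their common mass is at least $1$. Let $\nu_0$ and $\nu_1$ be their normalizations. The support of $\nu_1$ is as claimed, and $\int|\beta|\,d\nu_0\le4k^{-3}\sum_{j=1}^k1/j$. \qed

\section{Proof of Lemma \ref{lem:disc}}\label{app:disc}

Triangulate $\M$, identify each simplex with a cube by a bi-Lipschitz map, and subdivide dyadically. This gives nested partitions $\mathcal P_j$, $j\ge0$, whose cells have diameter at most $C2^{-j}$ and measure at least $c2^{-jm}$. Choose $j_*$ with $\eps\le2^{-j_*}<2\eps$. There are at most $Cn$ cells of level $j\le j_*$.

Bernstein's inequality says that the average of $n$ independent copies of a variable bounded by $1$, with variance at most $\varsigma$, lies within $C(\sqrt{\varsigma s/n}+s/n)$ of its mean with probability at least $1-2e^{-s}$. Take $s=4\log n$, and recall that $\log n/n=\eps^m$. With probability at least $1-n^{-2}$, every $Q\in\mathcal P_j$ with $j\le j_*$ then satisfies
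\[
\Big|\int_Qr\,d(\rho_n-\rho)\Big|\le C(2^j\eps)^{m/2}\rho(Q),\qquad\rho_n(Q)\le C\rho(Q).
\]

Let $\Omega$ be the union of the cells of $\mathcal P_{j_*}$ that meet $\{\varphi>0\}$. It lies within distance $C\eps$ of that set. Let $\varphi_j$ equal $\inf_Q\varphi$ on each $Q\in\mathcal P_j$, and put $\varphi_{-1}=0$. The difference $\varphi_j-\varphi_{j-1}$ is constant on the cells of $\mathcal P_j$, takes values in $[0,C2^{-j}]$, and vanishes on cells not contained in $\{\varphi>0\}$. The remainder $\varphi-\varphi_{j_*}$ takes values in $[0,C\eps]$ and vanishes outside $\Omega$. Since $m\ge3$,
\[
\Big|\int r\varphi\,d(\rho_n-\rho)\Big|\le C\rho(\Omega)\Big(\eps+\sum_{j=0}^{j_*}2^{-j}(2^j\eps)^{m/2}\Big)\le C\eps\,\rho(\Omega).
\]
This proves the lemma. \qed

\end{document}
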